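# Minimax rates for sparse partially linear models with a non-additive component

Claude

*Autonomous unpublished manuscript*

**Abstract:** Partially linear models (PLMs) with an unstructured nonlinear component can be fitted and screened through the gradient of that component. With $p$ linear and $q$ nonlinear predictors, a bounded Hessian and a Lipschitz design density, Yang, Fang, Wang and Shao (2017) obtained the rate $n^{-1/\{16(p+q+3)\}}$ for fixed $p$. We allow $p$ to be much larger than $n$. If at most $k$ coefficients are nonzero and $L=\log(ep/k)$, we estimate the coefficient vector at the rate
$$\sqrt{kL/n}+\min\big\{\sqrt k\,\{L/(kn^2)\}^{3/(q+6)},\ (kL/n^2)^{2/(q+2)}\big\}$$
whenever $kL=o(n)$. Over a Sobolev class, this rate is minimax in the whole range if $q\le14$, and for $kL\le n^{2/3}$ in every dimension. Under a bounded Hessian the same holds up to a factor $\sqrt{\log n}$, which is needed only for large $k$. We also obtain the optimal rate for the gradient when $kL\le n^{q/(q+4)}$, and consistent selection in both components. The errors need only a finite variance, and the design density may vanish.

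**Keywords and phrases:** PLM, minimax rate, gradient learning, variable selection, high-dimensional data, pairwise differences.

## 1. Introduction

A partially linear model (PLM) lets many predictors act linearly while a few others act through an unknown function. If that function is not additive, it can be estimated only slowly, and it may then obscure the linear effects.

Yang et al. [17] studied variable selection in this model by learning gradients, an approach introduced in [10]. Their main theorem gives the rate $n^{-1/\{16(p+q+3)\}}$ for both the $p$ coefficients and the gradient in the $q$ nonlinear predictors. The dimensions are fixed, and each additional linear predictor worsens the exponent.

In this paper, we determine how the accuracy actually depends on the linear component. Suppose that at most $k$ coefficients are nonzero, and put $L=\log(ep/k)$. The rate for the coefficient vector is
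$$\psi_n=\sqrt{\frac{kL}{n}}+\min\left\{\sqrt k\left(\frac{L}{kn^2}\right)^{\frac3{q+6}},\ \left(\frac{kL}{n^2}\right)^{\frac2{q+2}}\right\}.\tag{1.1}$$
The first term is the rate of the sparse linear model [12], and it dominates if $q\le6$. For $q>6$, one might expect the second term to be $\sqrt k$ times the rate for one coefficient. It is smaller by a power of $k$, because a single function cannot confound many unrelated predictors at once.

In the literature, sparse PLMs have been treated by Müller and van de Geer [11], Zhu [19] and, under additivity, Yu et al. [18]. These works reach the rate of the linear model when the nonlinear component is smooth relative to its dimension. The closest method is the lasso of Han et al. [4], which uses pairwise differences [6] with one nonlinear predictor and gives slower upper bounds for rough components. He et al. [5] select variables by thresholding kernel estimates of gradients, under a source condition that we do not impose.

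For a single parameter, rates slower than $n^{-1/2}$ were developed by Robins et al. [13, 14] and Kennedy et al. [8]. The effect of a rough design density on related scalar targets was studied recently in [1, 3, 7]. For bounded $p$, (1.1) reduces to $n^{-\min\{1/2,6/(q+6)\}}$, which is the exponent of [13, 14] for two nuisance functions of total smoothness three. To our knowledge, the dependence of the second term of (1.1) on $k$ and $p$ is new, as is the multiscale procedure attaining it.

Section 2 describes the procedure and its tuning. Section 3 states the asymptotic results, Section 4 evaluates the exponents, and Section 5 gives a summary. Proofs are in the Appendix.

## 2. Method

We observe independent copies $o_i=(y_i,\mathbf x_i)$, $i=1,\dots,n$, from
$$y=\mathbf z^T\boldsymbol\beta^*+f^*(\mathbf w)+\epsilon,\qquad E(\epsilon\mid\mathbf x)=0,\quad E(\epsilon^2\mid\mathbf x)\le\sigma^2,\tag{2.1}$$
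where $\mathbf x=(\mathbf z,\mathbf w)\in\mathbb R^p\times[0,1]^q$. The dimension $q$ is fixed, while $1\le k\le p$ may depend on $n$. Let $\rho$ be the density of $\mathbf w$, and write
$$\mathbf g^*=\nabla f^*,\qquad D=kL,\qquad \boldsymbol\mu(\mathbf w)=\rho(\mathbf w)E(\mathbf z\mid\mathbf w),\qquad\mu_{\mathbf v}=\mathbf v^T\boldsymbol\mu.$$
The Euclidean norm is $\|\cdot\|$. The symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure on the cube, and $\|\cdot\|_\rho$ to the law of $\mathbf w$. The constants $c_1,\dots,c_4$ are those of Section 3.

Let $\mathcal B$ be the set of $k$-sparse vectors of norm at most $c_1$, and $\mathcal V$ the set of $2k$-sparse unit vectors. Taking a $1/4$-net on each support gives $\mathcal N\subset\mathcal V$ with $\log|\mathcal N|\le CD$ and
$$\max_{\mathbf v\in\mathcal N}|\mathbf v^T\mathbf a|\ge\tfrac34\sup_{\mathbf v\in\mathcal V}|\mathbf v^T\mathbf a|\quad\text{for all }\mathbf a.\tag{2.2}$$

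A cell of level $j$ is a dyadic cube of side $t_j=2^{-j}$. Let $\Pi_j^{(d)}$ be the orthogonal projection onto functions that are polynomials of degree at most $d$ on each such cell. Put
$$\Pi_j=\Pi_j^{(1)},\qquad R_j=\Pi_j^{(2)}-\Pi_{j-1}^{(0)}.$$
We use the same symbols for their integral kernels, which are bounded by $Ct_j^{-q}$.

For levels $j_0\le j\le J$, set $H_{j_0}=\Pi_{j_0}$, and $H_j=\Pi_j-\Pi_{j-1}$ if $j>j_0$. For a real function $U$ of one observation, define
$$\phi_j(\mathbf v;U)=\tfrac12H_j(\mathbf w_1,\mathbf w_2)\,\mathbf v^T(\mathbf z_1-\mathbf z_2)(U_1-U_2).$$
The mean of this function can be estimated with error of order $s_j=n^{-1}t_j^{-q/2}$.

Finer levels remove more bias but add more noise. The bias removed at level $j$ in direction $\mathbf a$ is controlled by
$$\|\mathbf a\|_j^2=\mathbf a^T(\mathbf G_j+t_j^2\mathbf I)\mathbf a,\qquad\mathbf G_j=E\{R_j(\mathbf w_1,\mathbf w_2)\mathbf z_1\mathbf z_2^T\}.$$
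The matrix $\mathbf G_j$ can be estimated, and its diagonal is small. Hence few directions are well separated in this norm, and we compute the noisy corrections only in those directions.

### 2.1. Implementation

From the first half of the data, take two disjoint subsamples whose sizes are independent Poisson variables with mean $\nu=n/8$. If there are too few observations, which has probability tending to zero, return $\widehat{\boldsymbol\beta}=0$.

Given a subsample and a finite family $\Phi$ of functions of two observations, define for $\phi\in\Phi$
$$T_j\phi=\sum_I\max\{-\tau,\min(X_I,\tau)\},\qquad X_I=\nu^{-2}\sum_{i\ne i':\ \mathbf w_i,\mathbf w_{i'}\in I}\phi(o_i,o_{i'}).$$
Here $I$ runs over the cells of level $j-1$, and $\tau=s_j/\sqrt{\log(e|\Phi|)}$. Such truncation is a standard device for heavy tails [2]. In each use below, $\Phi$ is the family of distinct functions appearing at that level in that criterion.

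*Step 1: pilot estimates.* On the first subsample, let $\widehat{\boldsymbol\Gamma}_j$ minimize
$$\max_{\mathbf u,\mathbf v\in\mathcal N}|\mathbf v^T\boldsymbol\Gamma\mathbf u-T_j\phi_j(\mathbf v;\mathbf u^T\mathbf z)|$$
over $p\times p$ matrices. Let $\widetilde{\boldsymbol\beta}$ minimize over $\mathbf b\in\mathcal B$
$$\max_{\mathbf v\in\mathcal N}\Big|\sum_{j=j_0}^J\{T_j\phi_j(\mathbf v;y)-\mathbf v^T\widehat{\boldsymbol\Gamma}_j\mathbf b\}\Big|.$$

*Step 2: reduction of directions.* On the same subsample and for $j>j_0$, let $\widehat{\mathbf G}_j$ minimize
$$\max_{\mathbf u,\mathbf v\in\mathcal N}\big|\mathbf v^T\mathbf G\mathbf u-T_j\{R_j(\mathbf w_1,\mathbf w_2)\,\mathbf v^T\mathbf z_1\,\mathbf u^T\mathbf z_2\}\big|$$
over positive semidefinite matrices with diagonal entries at most $4qc_2^2t_j^2$. Let $\mathcal N_j$ be a maximal $\eta_j$-separated subset of $\mathcal N$ in the norm defined by $\widehat{\mathbf G}_j+t_j^2\mathbf I$. Let $\mathbf u_j(\mathbf v)$ be a point of $\mathcal N_j$ nearest to $\mathbf v$ in that norm, and put $\mathbf u_{j_0}(\mathbf v)=\mathbf v$.

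*Step 3: coefficients.* On the second subsample, let $\widehat{\boldsymbol\beta}$ minimize over $\mathbf b\in\mathcal B$
$$\max_{\mathbf v\in\mathcal N}\Big|\sum_{j=j_0}^J\big\{T_j\phi_j(\mathbf u_j(\mathbf v);y-\mathbf z^T\widetilde{\boldsymbol\beta})-\mathbf u_j(\mathbf v)^T\widehat{\boldsymbol\Gamma}_j(\mathbf b-\widetilde{\boldsymbol\beta})\big\}\Big|.\tag{2.3}$$

*Step 4: gradients.* On the third quarter of the data, fit $y-\mathbf z^T\widehat{\boldsymbol\beta}$ by least squares with a function that is affine on cubes of side $1/\lceil n^{1/(q+4)}\rceil$. Project the fit, in empirical norm, onto
$$\mathcal F=\{f:\ |f|\le c_1,\ \|\nabla f\|\le c_1,\ \nabla f\text{ is }c_1\text{-Lipschitz}\}.$$
Call the result $\widehat f$, and put $\widehat{\mathbf g}=\nabla\widehat f$.

### 2.2. Tuning

Take $j_0=\lceil q^{-1}\log_2n\rceil$ and $\eta_j^2=\sqrt D\,s_j/t_j$. If $q\le6$, take $J=j_0$. If $q>6$, define $\delta>0$ and $\omega$ by
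$$n^2\delta^{q+2}\min(k\delta^2,1)^2=D,\qquad\omega=\delta^2\min(\sqrt k\,\delta,1).\tag{2.4}$$
Then take $J$ to be the largest $j\ge j_0$ with $t_j\ge\Lambda\delta$, or $j_0$ if there is none. Here $\Lambda\ge1$ is a sufficiently large constant depending only on $q,c_1,\dots,c_4$.

With $k_*=(n^2/L)^{2/(q+4)}$, we have $k\delta^2\le1$ exactly when $k\le k_*$. The two entries of the minimum in (1.1) are
$$k_*^{-1}(k/k_*)^{q/(2q+12)}\quad\text{and}\quad k_*^{-1}(k/k_*)^{2/(q+2)}.$$
By (2.4), $\omega$ equals the first if $k\le k_*$ and the second otherwise. For $q>6$, it therefore equals their minimum.

For selection, let $\zeta_n=n^{-1/(q+4)}+\psi_n^{1/2}$ and take any $a_n\to\infty$. The set $\widehat{\mathcal S}$ contains $z^{(j)}$ if $|\widehat\beta_j|>a_n\psi_n$. It contains $w^{(l)}$ if the empirical norm of $\widehat g_l$ on the last quarter of the data exceeds $a_n\zeta_n$.

## 3. Asymptotic theory

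We use the following assumptions, with fixed positive constants.

**Assumption A1.** We have $\boldsymbol\beta^*\in\mathcal B$ and $|f^*|\le c_1$. The weak gradient and Hessian of $f^*$ have $L^2$ norms at most $c_1$. We speak of **A1⁺** if their supremum norms are at most $c_1$.

**Assumption A2.** The density $\rho$ and each coordinate of $\boldsymbol\mu$ are $c_2$-Lipschitz on $[0,1]^q$.

**Assumption A3.** For all $\mathbf v\in\mathcal V$, $E(\mathbf v^T\mathbf z)^4\le c_3^4$ and $E\operatorname{Var}(\mathbf v^T\mathbf z\mid\mathbf w)\ge c_4$.

For fixed $p=k$, Assumptions A1 and A2 of [17], on a compact set $\mathcal Z\times[0,1]^q$, imply A1⁺, A2 and A3 with suitable constants. For estimating $\boldsymbol\beta^*$, any support containing a known box of positive probability reduces to this case by discarding the other observations. We need no condition on penalty weights and no reproducing kernel Hilbert space containing $g_l^*$.

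Let $\mathcal P$ be the class of laws satisfying (2.1) and A1–A3, and $\mathcal P^+$ the subclass satisfying A1⁺. Throughout, $kL/n\to0$, and stochastic orders are uniform over the class concerned.

**Theorem 3.1.** *Over $\mathcal P$,*
$$\|\widehat{\boldsymbol\beta}-\boldsymbol\beta^*\|=O_p(\psi_n).$$
*Over $\mathcal P^+$, also $\|\widehat{\mathbf g}-\mathbf g^*\|_\rho=O_p(\zeta_n)$. If $kL\le n^{q/(q+4)}$, then $\zeta_n\asymp n^{-1/(q+4)}$.*

The rate $n^{-1/(q+4)}$ is optimal even without a linear component, by Stone [15]. The next theorem gives the lower bound for the coefficients.

**Theorem 3.2.** *Let $c_3\ge2$, $c_4\le1/4$ and $\sigma\ge1$. Suppose that $q\le14$ or $kL\le n^{2/3}$. There is $c>0$ such that, for all large $n$,*
$$\inf_{\check{\boldsymbol\beta}}\sup_{P\in\mathcal P}P\big(\|\check{\boldsymbol\beta}-\boldsymbol\beta^*\|\ge c\psi_n\big)\ge\tfrac12,$$
*where the infimum is over all estimators. The same holds over $\mathcal P^+$ if $k\le k_*$. If $k>k_*$, it holds over $\mathcal P^+$ with the second term of (1.1) divided by $\sqrt{\log n}$.*

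The laws used in the proof have uniform $\mathbf w$ and bounded coordinates of $\mathbf z$. Their errors are heteroscedastic when the second term dominates. For $k=1$ and fixed $p$, they have a Lipschitz joint design density, as in [17].

Let $\mathcal S^*$ consist of the $z^{(j)}$ with $\beta_j^*\ne0$ and the $q_0$ predictors $w^{(l)}$ with $g_l^*\not\equiv0$.

**Theorem 3.3.** *Over $\mathcal P^+$, suppose that the predictors in $\mathcal S^*$ satisfy $|\beta_j^*|\ge2a_n\psi_n$ and $\|g_l^*\|_\rho\ge2a_n\zeta_n$. Then $P(\widehat{\mathcal S}=\mathcal S^*)\to1$. If $q_0\ge1$, refitting with only the selected nonlinear predictors gives the rates of Theorem 3.1 with $q_0$ in place of $q$.*

Thus selection remains consistent with shrinking signals and exponentially many linear predictors.

## 4. Numerical results

The numbers here are evaluations of the proved rates, not simulations. For $(p,q)=(6,4)$, $(16,4)$ and $(46,4)$, the designs considered in [17], the earlier exponents are $1/208$, $1/368$ and $1/848$. Theorem 3.1 gives $1/2$ for the coefficients and $1/8$ for the gradient in all three cases.

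Table 1 illustrates growing sparsity for $q=10$. The minimax exponent changes slope at $k=n^{2/7}$ and at $k=n^{1/2}$. Beyond the second point, the unknown function has no effect on it.

TABLE 1. *Exponent $e$ in the rate $n^{-e}$ for $q=10$ and $p$ polynomial in $n$, ignoring logarithms*

| $k$ | $1$ | $n^{2/7}$ | $n^{1/2}$ | $n^{3/4}$ |
|---|---|---|---|---|
| Minimax rate | 3/8 | 2/7 | 1/4 | 1/8 |
| $\sqrt k$ times the one-coefficient rate | 3/8 | 13/56 | 1/8 | 0 |
| Sparse linear model | 1/2 | 5/14 | 1/4 | 1/8 |

## 5. Summary

We have determined the minimax rate for the coefficients of a sparse PLM with an unstructured nonlinear component, over the range in Theorem 3.2. The cost of that component grows more slowly than $\sqrt k$. In every dimension $q>6$, it is absorbed by the rate of the linear model once $kL\ge n^{(q-6)/(q-2)}$.

Some questions remain open. For $q>14$, we have no matching lower bound when $n^{2/3}<kL<n^{(q-6)/(q-2)}$. Over $\mathcal P^+$, a logarithmic gap remains for $k>k_*$. Our procedure differs from that of [17], uses $k$ and the class constants, and takes time exponential in $kL$. We do not know whether (1.1) can be attained in polynomial time.

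## Appendix: Technical proofs

Constants $c,C$ do not depend on $n,p,k$. Note that $\rho\le1+c_2\sqrt q$. By A3, $E(\mathbf a^T\mathbf z)^4\le C\|\mathbf a\|^4$ and $\|\mu_{\mathbf a}\|_2\le C\|\mathbf a\|$ for every $4k$-sparse $\mathbf a$.

We use four standard facts; see [9] for the first two and [12] for the use of the others. Let $W(S)=E\sup_{\mathbf s\in S}\mathbf s^T\boldsymbol\gamma$, with $\boldsymbol\gamma$ standard Gaussian.

- **Sudakov.** If $S$ is $\eta$-separated, then $\eta\sqrt{\log|S|}\le CW(S)$.
- **Chevet.** If $\Xi$ has $m$ rows of independent uniform signs and $S$ lies in the unit ball, then $E\sup_{\mathbf s\in S}\|\Xi\mathbf s\|_{\ell_4}\le C\{m^{1/4}+W(S)\}$.
- **Varshamov–Gilbert.** For $1\le r\le N$, the unit ball of $\mathbb R^N$ contains a $c_0$-separated set $\Theta$ of $r$-sparse vectors with $|\Theta|\ge16$ and $\log|\Theta|\ge c_0r\log(eN/r)$, where $c_0>0$ is universal. In small cases, take 16 points on a segment.
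- **Fano.** If $|\Theta|\ge16$ and $\mathrm{KL}(P_\theta\|Q)\le(\log|\Theta|)/20$ for all $\theta$ and one law $Q$, every estimator of $\theta$ errs with average probability at least $0.7$.

**Lemma 1.** *Let $j\ge j_0$. Suppose that each $\phi\in\Phi$ vanishes unless $\mathbf w_1,\mathbf w_2$ share a cell of level $j-1$, and that*
$$\{E(\phi^2\mid\mathbf x_1,\mathbf x_2)\}^{1/2}\le t_j^{-q}\{F(\mathbf x_1)+F(\mathbf x_2)\}$$
*for some $F=F_\phi$ with $EF^2\le C$. Then*
$$E\max_{\phi\in\Phi}|T_j\phi-E\phi|\le Cs_j\sqrt{\log(e|\Phi|)}.$$

*Proof of Lemma 1.* Under Poisson sampling the $X_I$ are independent, and $\sum_IEX_I=E\phi$. The number $N_I$ of observations in $I$ is Poisson with mean $\lambda_I=\nu P(\mathbf w\in I)\le C\nu t_j^q\le C$. Hence $E\{N_I^2(N_I-1)^2\}\le C\lambda_I^2$.

Minkowski's inequality, conditionally on $N_I$, gives
$$EX_I^2\le C\nu^{-4}t_j^{-2q}\lambda_I^2E(F^2\mid\mathbf w\in I)\le Cs_j^2E(F^2;\mathbf w\in I).$$
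Thus $\sum_IEX_I^2\le Cs_j^2$. Put $x=\log(e|\Phi|)$. Truncation changes the mean by at most $Cs_j^2/\tau=Cs_j\sqrt x$. By Bernstein's inequality, the expected maximum of the centered truncated sums is at most $C(s_j\sqrt x+\tau x)\le Cs_j\sqrt x$. □

The lemma applies to every family in Steps 1–3, conditionally on the first subsample in Step 3. One takes $F=C\{1+(\mathbf v^T\mathbf z)^2+(\mathbf u^T\mathbf z)^2\}$ for suitable $\mathbf u,\mathbf v\in\mathcal V$.

**Lemma 2.** *If $\boldsymbol\xi\in\mathbb R^p$ is centered Gaussian with coordinate variances at most one, then $E\sup_{\mathbf v\in\mathcal V}\mathbf v^T\boldsymbol\xi\le C\sqrt D$.*

*Proof of Lemma 2.* The square of the supremum is at most $4kL+\sum_j(\xi_j^2-2L)_+$. The expectation of the sum is at most $4pe^{-L}=4k/e$. □

Define
$$\boldsymbol\Sigma_j=\tfrac12E\{\Pi_j(\mathbf w_1,\mathbf w_2)(\mathbf z_1-\mathbf z_2)(\mathbf z_1-\mathbf z_2)^T\},\qquad B_j(\mathbf a)=\langle\mu_{\mathbf a},f^*\Pi_j\rho-\Pi_j(f^*\rho)\rangle.$$
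For $j>j_0$, put $\boldsymbol\Gamma_j=\boldsymbol\Sigma_j-\boldsymbol\Sigma_{j-1}$ and $b_j=B_j-B_{j-1}$. Put $\boldsymbol\Gamma_{j_0}=\boldsymbol\Sigma_{j_0}$ and $b_{j_0}=B_{j_0}$. Symmetry of the kernels gives $E\phi_j(\mathbf v;\mathbf u^T\mathbf z)=\mathbf v^T\boldsymbol\Gamma_j\mathbf u$ and
$$E\phi_j(\mathbf v;y-\mathbf z^T\mathbf b)=\mathbf v^T\boldsymbol\Gamma_j(\boldsymbol\beta^*-\mathbf b)+b_j(\mathbf v).\tag{A.1}$$
Since $R_j$ is a projection, $\mathbf a^T\mathbf G_j\mathbf a=\|R_j\mu_{\mathbf a}\|_2^2$. By A2, $\mathbf G_j$ is therefore feasible in Step 2.

**Lemma 3.** *Let $\mathbf v\in\mathcal V$, let $\mathbf a$ be $4k$-sparse, and put $\kappa=c_4^3/(8c_3^4)$. Then*

*(a) $\mathbf v^T\boldsymbol\Sigma_j\mathbf v\ge\kappa-Ct_j$;*

*(b) $|\mathbf a^T\boldsymbol\Gamma_j\mathbf v|\le C\|\mathbf a\|_j$ for $j>j_0$;*

*(c) $|B_j(\mathbf v)|\le Ct_j^2\min(\sqrt k\,t_j,1)$;*

*(d) $|b_j(\mathbf a)|\le Ct_j^2\|\mathbf a\|_j$ for $j>j_0$.*

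*Proof of Lemma 3.* We have $\|\Pi_j\rho-\rho\|_\infty\le Ct_j$ and
$$\mathbf a^T\boldsymbol\Sigma_j\mathbf v=E\{(\Pi_j\rho)(\mathbf w)\,\mathbf a^T\mathbf z\,\mathbf v^T\mathbf z\}-\langle\Pi_j\mu_{\mathbf a},\mu_{\mathbf v}\rangle.\tag{A.2}$$
With $V=\operatorname{Var}(\mathbf v^T\mathbf z\mid\mathbf w)$, this gives $\mathbf v^T\boldsymbol\Sigma_j\mathbf v\ge E\{\rho(\mathbf w)V\}-Ct_j$. Since $P\{\rho(\mathbf w)\le\lambda\}\le\lambda$, we have $E(V;\rho\le\lambda)\le c_3^2\sqrt\lambda$. Taking $\lambda=c_4^2/(4c_3^4)$ proves (a).

The range of $\Pi_j-\Pi_{j-1}$ lies in that of $R_j$. Subtracting (A.2) at consecutive levels therefore proves (b).

For the remaining claims, let $Q$ be either $\mathrm{Id}-\Pi_j$ or $\Pi_j-\Pi_{j-1}$. Each is an orthogonal projection that is bounded on $L^\infty$. Each acts separately on the cells of level $j-1$ and annihilates affine functions there. Put
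$$\ell=(\Pi_{j-1}-\Pi_{j-1}^{(0)})f^*,\qquad e=f^*-\Pi_{j-1}f^*,\qquad\tilde\rho=\rho-\Pi_{j-1}^{(0)}\rho.$$
Poincaré's inequality on cubes gives $\|\ell\|_2\le Ct_j$ and $\|e\|_2\le Ct_j^2$. By A2, $\|\tilde\rho\|_\infty\le Ct_j$. Multiplication by a function constant on these cells commutes with $Q$, so
$$f^*Q\rho-Q(f^*\rho)=H+eQ\tilde\rho,\qquad H=\ell Q\tilde\rho-Q(\ell\tilde\rho)-Q(e\rho).$$
Here $\|eQ\tilde\rho\|_2\le Ct_j^3$ and $\|H\|_2\le Ct_j^2$. Moreover, $H$ has integral zero on each cell of level $j-1$, because $\ell$ is affine there.

For $Q=\mathrm{Id}-\Pi_j$, it follows that
$$|B_j(\mathbf v)|\le Ct_j^2\|\mu_{\mathbf v}-\Pi_{j-1}^{(0)}\mu_{\mathbf v}\|_2+Ct_j^3.$$
The function $\mu_{\mathbf v}$ is $c_2\sqrt{2k}$-Lipschitz and bounded in $L^2$, which proves (c).

For $Q=\Pi_j-\Pi_{j-1}$, the function $H$ has degree at most two on each cell of level $j$. Hence $R_jH=H$, and
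$$|b_j(\mathbf a)|\le Ct_j^2\|R_j\mu_{\mathbf a}\|_2+Ct_j^3\|\mathbf a\|.$$
This proves (d). □

**Lemma 4.** *Under A2, every $u\in\mathcal F-\mathcal F$ satisfies $\|\nabla u\|_\rho^2\le C\|u\|_\rho$.*

*Proof of Lemma 4.* Restrict $u$ and $\rho$ to a coordinate line, and rescale $u$ so that $|u'|\le1$ and $u'$ is 1-Lipschitz. For $0<t\le1/2$, consider the closed set
$$S=\{x\in[0,\tfrac12]:\ |u'(x)|\ge2t,\ |u(x)|\le t|u'(x)|/4\}.$$
On $[0,\frac12]\setminus S$, we have $u'^2\le4t^2+16u^2/t^2$.

Let $x\in S$, $b=|u'(x)|$ and $t\le s\le b/2$. Taylor's formula gives $|u(x+s)|\ge bs/2$ and $|u'(x+s)|\le3b/2$. Consequently $x+s\notin S$, and $u'(x)^2\le4u(x+t)^2/t^2$.

Let $x_1=\min S$, and let $x_{i+1}$ be the first point of $S$ after $x_i+|u'(x_i)|/2$. The intervals $[x_i,x_i+t]$ cover $S$, and $\sum_i|u'(x_i)|\le2$. Thus $\int_Su'^2\le Ct$. Using $\rho(x)\le\rho(x+t)+c_2t$ on $S$, we obtain
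$$\int_0^{1/2}u'^2\rho\le Ct^{-2}\int_0^1u^2\rho+Ct^2.$$
Reflection gives the same bound on $[\frac12,1]$. Integrate over the other coordinates and take $t^2=\|u\|_\rho$. If this norm exceeds $1/4$ the claim is immediate, and if it is zero let $t\to0$. □

*Proof of Theorem 3.1.* The tuning gives
$$t_J^2\min(\sqrt k\,t_J,1)+\sqrt D\,s_{j_0}+s_J+Ds_J^2+\sum_{j>j_0}t_j^2\eta_j\le C\psi_n,\qquad\sum_{j>j_0}\eta_j\le\frac2\Lambda.\tag{A.3}$$
Indeed, $s_{j_0}\asymp n^{-1/2}$. The first term is at most $\sqrt{k/n}$ if $q\le6$, and at most $C\omega$ otherwise because $t_J\le2\Lambda\delta$. This settles the case $J=j_0$.

If $J>j_0$, then $q>6$ and $t_J\ge\Lambda\delta$. By (2.4),
$$\sqrt D\,s_J\le\delta\min(k\delta^2,1),\qquad t_J^2\eta_J\le\omega,\qquad\eta_J\le1/\Lambda.$$
The first inequality gives $s_J\le\omega$ and $Ds_J^2\le\omega$. Both sums in (A.3) are increasing geometric sums, since $\eta_j\propto t_j^{-(q+2)/4}$ and $t_j^2\eta_j\propto t_j^{(6-q)/4}$. This proves (A.3). Note also that $\psi_n\to0$.

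*The pilot.* Lemma 1 and (2.2) give
$$e_n:=\sum_j\max_{\mathbf v\in\mathcal N}\sup_{\mathbf u\in\mathcal V}|\mathbf v^T(\widehat{\boldsymbol\Gamma}_j-\boldsymbol\Gamma_j)\mathbf u|=O_p(\sqrt D\,s_J)=o_p(1).$$
By Lemma 3(a) and (2.2), for large $n$ and every $2k$-sparse $\mathbf d$,
$$\max_{\mathbf v\in\mathcal N}|\mathbf v^T\boldsymbol\Sigma_J\mathbf d|\ge\kappa\|\mathbf d\|/2.\tag{A.4}$$
By (A.1) and Lemmas 1 and 3(c), the pilot criterion at $\boldsymbol\beta^*$ is $O_p(\sqrt D\,s_J+\psi_n)$. It is no larger at $\widetilde{\boldsymbol\beta}$. The triangle inequality and (A.4) then give $\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|=O_p(\sqrt D\,s_J+\psi_n)$. By (A.3),
$$e_n\|\widetilde{\boldsymbol\beta}-\boldsymbol\beta^*\|=O_p(\psi_n).\tag{A.5}$$

*The reduced directions.* For $j>j_0$, let $d_j=\max_{\mathbf v\in\mathcal N}\|\mathbf v-\mathbf u_j(\mathbf v)\|_j$. Maximality of $\mathcal N_j$ gives
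$$d_j\le\eta_j+2\max_{\mathbf u,\mathbf v\in\mathcal N}|\mathbf v^T(\widehat{\mathbf G}_j-\mathbf G_j)\mathbf u|^{1/2}.$$
By Lemma 1, the last term has mean at most $C(\sqrt D\,s_j)^{1/2}=Ct_j^{1/2}\eta_j$. Hence
$$\sum_{j>j_0}d_j\le2/\Lambda+o_p(1),\qquad\sum_{j>j_0}t_j^2d_j=O_p(\psi_n).\tag{A.6}$$
The diagonal of $\widehat{\mathbf G}_j+t_j^2\mathbf I$ is at most $Ct_j^2$. Sudakov's inequality and Lemma 2 therefore yield
$$s_j\sqrt{\log(e|\mathcal N_j|)}\le s_j+Cs_jt_j\sqrt D/\eta_j=s_j+Ct_j^2\eta_j.\tag{A.7}$$

*The final estimate.* Condition on the first subsample. By Lemma 1, (A.3) and (A.7), replacing each $T_j$ in (2.3) by the expectation changes the sum by $O_p(\psi_n)$, uniformly in $\mathbf v$. At $\mathbf b=\boldsymbol\beta^*$, the resulting sum is
$$\sum_j\mathbf u_j(\mathbf v)^T(\boldsymbol\Gamma_j-\widehat{\boldsymbol\Gamma}_j)(\boldsymbol\beta^*-\widetilde{\boldsymbol\beta})+B_J(\mathbf v)-\sum_{j>j_0}b_j(\mathbf v-\mathbf u_j(\mathbf v)).$$
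This is uniformly $O_p(\psi_n)$ by (A.5), (A.6) and Lemma 3(c,d). Thus (2.3) is $O_p(\psi_n)$ at $\boldsymbol\beta^*$, and hence at $\widehat{\boldsymbol\beta}$. With $\mathbf d=\widehat{\boldsymbol\beta}-\boldsymbol\beta^*$, (A.4) and Lemma 3(b) give
$$\Big(\frac\kappa2-C\sum_{j>j_0}d_j-e_n\Big)\|\mathbf d\|\le\max_{\mathbf v\in\mathcal N}\Big|\sum_j\mathbf u_j(\mathbf v)^T\widehat{\boldsymbol\Gamma}_j\mathbf d\Big|=O_p(\psi_n).$$
The constant on the left does not depend on $\Lambda$. Taking $\Lambda\ge8C/\kappa$ proves the first assertion.

*The gradient.* Put $\varepsilon_n=n^{-2/(q+4)}$, and let $\|\cdot\|_n$ be the empirical norm in Step 4. The piecewise affine space approximates $f^*$ uniformly within $C\varepsilon_n$. Its dimension is at most $Cn\varepsilon_n^2$, so the projected noise has norm $O_p(\varepsilon_n)$. By independence and A3, $\|\mathbf z^T\mathbf d\|_n=O_p(\psi_n)$. Projection onto $\mathcal F$ at most doubles the error, so $\|\widehat f-f^*\|_n=O_p(\varepsilon_n+\psi_n)$.

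The class $\mathcal F-f^*$ has an $\varepsilon_n$-net in supremum norm of logarithmic size at most $C\varepsilon_n^{-q/2}=Cn\varepsilon_n^2$ [16, Theorem 2.7.1]. For each member $u$, Bernstein's inequality gives
$$P(\|u\|_n^2\le\|u\|_\rho^2/2)\le\exp(-cn\|u\|_\rho^2).$$
A union bound shows that $\|u\|_\rho\le2\|u\|_n+C\varepsilon_n$ on $\mathcal F-f^*$ with probability tending to one. Lemma 4 now gives the rate $\zeta_n$. Finally, $D\le n^{q/(q+4)}$ implies $\psi_n\le2\varepsilon_n$. □

*Proof of Theorem 3.2.* First take $f^*=0$, independent standard Gaussian errors, and $\mathbf x$ uniform on $[-1,1]^p\times[0,1]^q$. Let $\boldsymbol\beta^*=c\sqrt{D/n}\,\theta$, with $\theta$ in the packing for $(r,N)=(k,p)$. The divergence from the law with $\boldsymbol\beta^*=0$ is at most $c^2D$. Fano's inequality gives a lower bound of order $\sqrt{D/n}$ over $\mathcal P^+$.

It remains to treat $q>6$ and $\omega\ge M_0\sqrt{D/n}$, where $M_0>1$ is a large constant. By (2.4),
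$$n\delta^q\le M_0^{-2}\max(1/k,\delta^2)\le M_0^{-2}.\tag{A.8}$$
We may also assume $D\le n^{2/3}$. Indeed, if $q\le14$ and $D>n^{2/3}$, then $\omega\le(D/n^2)^{2/(q+2)}\le\sqrt{D/n}$.

*Construction.* We use correlated random bumps as in [8, 14]. Overlapping bumps and the counting of connected components also appear in [1]. The additional ingredient here is a grouping of the predictors. Put
$$h=\min(k,\lfloor\delta^{-2}\rfloor),\quad r=\lfloor k/h\rfloor,\quad N=\lfloor p/h\rfloor,\quad A=a_0\sqrt h\,\delta,\quad b=b_0\sqrt h\,\delta^3,$$
where first $a_0$ and then $b_0\le a_0$ are chosen small. Then $A\le a_0$ and $b\ge b_0\omega/\sqrt2$. The packing $\Theta$ for $(r,N)$ satisfies $\log|\Theta|\ge cD/h$.

Choose $N$ disjoint groups of $h$ coordinates. Let $\mathbf e_\alpha$ be the indicator of group $\alpha$ divided by $\sqrt h$. Take a smooth $\chi$, supported in $(-1,1)^q$, whose integer translates have squares summing to one. Put $\chi_\iota(\mathbf w)=\chi(\mathbf w/\delta-\iota)$ for the $O(\delta^{-q})$ indices $\iota\in\mathbb Z^q$ whose bumps meet the cube. With independent uniform signs $\xi_{\alpha\iota}$, set
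$$m_\alpha=A\sum_\iota\xi_{\alpha\iota}\chi_\iota.$$
Then $|m_\alpha|\le2^{q/2}A\le1/6$, and $E_\xi m_\alpha(\mathbf w)^2=A^2$ for every $\mathbf w$.

Let $\mathbf w$ be uniform. Given $\mathbf w$ and $\xi$, let the $Z_\alpha$ be independent with densities $\{1+3m_\alpha(\mathbf w)x\}/2$ on $[-1,1]$. Their means are $m_\alpha(\mathbf w)$. Put $\mathbf z=\sum_\alpha Z_\alpha\mathbf e_\alpha+\mathbf z'$, where $\mathbf z'$ is the projection of an independent uniform point of $[-1,1]^p$ onto the orthogonal complement of the $\mathbf e_\alpha$. For $\theta\in\Theta$, define
$$\boldsymbol\beta^*=b\sum_\alpha\theta_\alpha\mathbf e_\alpha,\qquad f^*=-\frac b{3A^2}\sum_\alpha\theta_\alpha m_\alpha,\qquad M=\mathbf z^T\boldsymbol\beta^*+f^*(\mathbf w).$$
If $|M|\le1$, let $y\in\{-1,1\}$ have conditional mean $M$. Otherwise let $y=M$. Then (2.1) holds, $\boldsymbol\beta^*\in\mathcal B$, and distinct coefficient vectors are at least $c_0b$ apart.

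*Membership in the class.* Each coordinate of $\boldsymbol\mu$ is $Ca_0$-Lipschitz, so A2 holds. Given $\mathbf w$, the variable $\mathbf v^T(\mathbf z-\boldsymbol\mu)$ is a combination, with coefficient vector of norm one, of independent centered variables. These are bounded by $7/6$ and have variances in $[1/4,1/3]$. Its variance is thus at least $1/4$, and its fourth moment is at most one. For A3 it suffices that $\sup_{\mathcal V}\|\mu_{\mathbf v}\|_{L^4}\le1$.

If $k\delta^2\le1$, this follows from $|\mu_{\mathbf v}|\le Ca_0\sqrt k\,\delta$. Otherwise, Lemma 2 shows that $S=\{(\mathbf e_\alpha^T\mathbf v)_\alpha:\mathbf v\in\mathcal V\}$ has $W(S)\le C\sqrt{D/h}$. Bounded overlap and Chevet's inequality give
$$E_\xi\sup_{\mathcal V}\|\mu_{\mathbf v}\|_{L^4}\le CA\big(1+\delta^{q/4}\sqrt{D/h}\big)\le Ca_0.$$
The last step uses $\delta^qD^2/h^2\le4D^2\delta^{q+4}=4D^3\delta^2/n^2\le4$.

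Next, $f^*=-\{b_0/(3a_0)\}\delta^2\sum_\iota S_\iota\chi_\iota$, where $S_\iota=\sum_\alpha\theta_\alpha\xi_{\alpha\iota}$. We have $ES_\iota^2\le1$, and $\max_\iota|S_\iota|\le C\sqrt{\log n}$ with probability tending to one. The expected squared $L^2$ norms of $\nabla f^*$ and $\nabla^2f^*$ are therefore at most $C(b_0/a_0)^2$. By (A.8), $\|f^*\|_\infty=o_p(1)$. Markov's inequality shows that, for each $\theta$, the law belongs to $\mathcal P$ with $\xi$-probability at least $0.9$.

If $k\le k_*$, then $r=1$ and $|S_\iota|\le1$, so the same is true of $\mathcal P^+$. If $k>k_*$, it is true of $\mathcal P^+$ after dividing $b$ by $\sqrt{\log n}$. The bounds below remain valid for this smaller $b$.

*Divergence.* Given $\mathbf w$, and averaging over $\xi$,
$$M=b\sum_\alpha\theta_\alpha\{Z_\alpha-m_\alpha/(3A^2)\}.$$
The terms in braces are independent, centered and bounded by $C/A$. Thus $M$ is sub-Gaussian with parameter $Cb/A\le C\delta^2$. For large $n$, by (A.8),
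$$E(M^4\mid\mathbf w)\le C(b/A)^4\le b^2,\qquad E(M^2;|M|>1\mid\mathbf w)\le n^{-2}.\tag{A.9}$$
Let $\bar M$ be $M$ truncated to $[-1,1]$. Let $P_\theta$ be the mixture law of the sample when $y$ is always a sign with mean $\bar M$. By (A.9), it is within $1/n$ in total variation of the original mixture. Let $Q$ have the same law of the predictors, which is free of $\theta$, and independent uniform signs as responses.

Condition on all the $\mathbf w_i$, and join $i$ and $i'$ when $\|\mathbf w_i-\mathbf w_{i'}\|_\infty<2\delta$. Different connected components involve disjoint sets of signs $\xi$, so they are independent under both laws. Bounding divergence by chi-square and using Parseval's identity, a component $I$ contributes at most
$$\sum_{\emptyset\ne T\subset I}E\Big\{E\Big(\prod_{i\in T}\bar M_i\,\Big|\,\mathbf x_I\Big)^2\Big\}.$$
Each term with $|T|\ge2$ is at most $b^2$ by (A.9). A term with $T=\{i\}$ is at most $2E\{E(M_i\mid\mathbf x_I)^2\}+2n^{-2}$.

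Bayes' formula gives $E(M_i\mid\mathbf x_I)=b\sum_\alpha\theta_\alpha Y_\alpha$, where
$$Y_\alpha=Z_{i\alpha}-\frac{E_\xi\{m_\alpha(\mathbf w_i)(\mathcal L_\alpha-1)\}}{3A^2E_\xi\mathcal L_\alpha},\qquad\mathcal L_\alpha=\prod_{i'\in I}\{1+3m_\alpha(\mathbf w_{i'})Z_{i'\alpha}\},$$
and $E_\xi$ holds the $Z_{i'\alpha}$ fixed. The $Y_\alpha$ are independent and centered. If $|I|=1$, they vanish exactly. In general, $\mathcal L_\alpha\ge2^{-|I|}$ and $|\mathcal L_\alpha-1|\le C^{|I|}A$, so $|Y_\alpha|\le C^{|I|}$.

Apart from a total of $2/n$, isolated observations therefore contribute nothing. A component of size $\ell\ge2$ contributes at most $C^\ell b^2$, with $C$ depending only on $q$. Counting spanning trees, the expected number of such components is at most
$$\binom n\ell\ell^{\ell-2}(4\delta)^{q(\ell-1)}\le e^\ell n\{n(4\delta)^q\}^{\ell-1}.$$
For large $M_0$, (A.8) makes the resulting series geometric. Using (2.4) and $h\delta^2\le\min(k\delta^2,1)$,
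$$\mathrm{KL}(P_\theta\|Q)\le Cb^2n^2\delta^q+2/n\le Cb_0^2D/h+2/n\le(\log|\Theta|)/20$$
for small $b_0$ and large $n$.

By Fano's inequality, every estimator has error at least $c_0b/2$ with average probability at least $0.7$. Subtracting $1/n$ for truncation and $0.1$ for laws outside the class completes the proof. □

*Proof of Theorem 3.3.* Since $\max_j|\widehat\beta_j-\beta_j^*|=o_p(a_n\psi_n)$, the linear predictors are classified correctly with probability tending to one.

Now let $\|\cdot\|_n$ refer to the last quarter of the data. By independence, Markov's inequality and Theorem 3.1, $\|\widehat g_l-g_l^*\|_n=o_p(a_n\zeta_n)$. For an informative predictor, $\|g_l^*\|_n^2/\|g_l^*\|_\rho^2$ has mean one and variance at most $C/(n\|g_l^*\|_\rho^2)\to0$. As $q$ is fixed, all nonlinear predictors are also classified correctly with probability tending to one.

Finally, the assumptions are inherited when the noninformative coordinates of $\mathbf w$ are removed. Integration preserves the Lipschitz bounds, and conditioning on fewer variables cannot decrease the expected conditional variance. With probability tending to one, the refit coincides with the procedure applied to the true $q_0$ coordinates. Theorem 3.1 applies to that procedure. □
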